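# A Short Proof of the Event-Driven Structure of MIMO Amplify-and-Forward Precoding

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we revisit the amplify-and-forward (AF) precoder of Zhang, Lau and Zhang for a MIMO networked control system (NCS). Their main structural theorem solves, for a positive power price, the pointwise minimization in a continuous-time optimality equation. The sensor is either silent, or sends one linear combination of the plant states at full gain over the strongest eigenchannel. We prove this theorem, for every state realization and every differentiable priority function, using one difference of squares and one norm bound. The same few lines give the trigger threshold and the combining weights in closed form. The theorem concerns the minimization alone. Two scalar examples show that the accompanying claims of first-order optimality and bounded estimation error do not hold for every quadratically growing solution of the optimality equation.

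## I. Introduction

### A. Background

In a wireless NCS, the sensor must decide when to transmit, what to transmit, and along which spatial direction. Several works answer these questions with threshold rules. In [2], the authors control a scalar transmit power through a continuous-time approximation of a Markov decision process (MDP). The objective there is linear in the power, so an on-off rule follows at once. However, a MIMO precoder also has directions to choose. In [3], [4], the authors minimize a Lyapunov drift bound and obtain water-filling precoders by diagonalizing the channel and the error covariance. Their objective involves the trace of a matrix inverse, and several eigenchannels may be active.

In [1], the authors apply the continuous-time approximation to MIMO AF precoding. This leads to a generally nonconvex quadratic problem over complex matrices. Its solution [1, Theorem 3] is the precoder proposed in that paper, and we take it as the main theorem. The proof [1, Appendix E] has five steps:

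1. Diagonalize the channel and change variables.
2. Split the problem into two nested problems, for direction and for gain.
3. Show that a skew-symmetric term vanishes.
4. Expand the remaining symmetric matrix in an eigenbasis.
5. Maximize a double sum over the two sets of eigenvalues.

A separate calculation [1, Lemma 8] then finds the eigenvalue and eigenvector that occur in the answer.

We know of no other published proof. One can shorten these steps with general tools, such as trace inequalities or the Rayleigh quotient of a Kronecker product [5]. However, that route still symmetrizes the objective, appeals to the spectral theory of the resulting matrix, and leaves its eigenproblem to be solved afterwards.

### B. Our Contribution

We observe that the plant enters the objective only through the outer product of two real vectors. These vectors can be rescaled to have equal length, and then their sum and difference are orthogonal. The objective rewards transmission of the sum and penalizes transmission of the difference. By orthogonality, a precoder aligned with the sum earns the largest possible reward and pays no penalty.

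This observation replaces both [1, Appendix E] and [1, Lemma 8]. The proof (Appendix A) uses only the Cauchy–Schwarz inequality and the fact that the largest singular value is the operator norm. It invokes no result of [1], and it covers zero vectors and repeated singular values.

The theorem and the eigenvector formula are due to [1]. The difference of squares is the classical polarization identity, and the quantity $\mathbf a^T\mathbf b+\|\mathbf a\|\|\mathbf b\|$ below is familiar from Buzano's inequality [6]. Our contribution is to apply polarization directly to the precoding objective.

Section IV-B, which is not needed for the main proof, explains why we do not also reprove the performance results of [1]. It gives counterexamples to them as stated, and a performance gap bound under an additional hypothesis.

*Notations:* We write $(\cdot)^T$, $(\cdot)^\dagger$ and $(\cdot)^\ddagger$ for the transpose, the conjugate transpose and the entrywise conjugate. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The largest eigenvalue of a symmetric matrix is $\mu_{max}(\cdot)$, and $[x]^+=\max\{x,0\}$.

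## II. System Model

We recall the model of [1]. A reader interested only in the main proof may go directly to Problem 1.

### A. Plant and Channel Model

A continuous-time plant with matrices $\widetilde{\mathbf A},\widetilde{\mathbf B}$ and noise covariance $\widetilde{\mathbf W}$ is sampled with period $\tau$. Its state $\mathbf x(n)\in\mathbb R^L$ and the received signal $\mathbf y(n)\in\mathbb C^{N_r}$ obey

$$
\mathbf x(n+1)=\mathbf A\mathbf x(n)+\mathbf B\mathbf u(n)+\mathbf w(n),\qquad
\mathbf y(n)=\mathbf H(n)\mathbf F(n)\mathbf x(n)+\mathbf z(n). \tag{1}
$$

Here $\mathbf A=e^{\widetilde{\mathbf A}\tau}$, $\mathbf B=\int_0^\tau e^{\widetilde{\mathbf A}s}\widetilde{\mathbf B}\,ds$, and $\mathbf w(n)\sim\mathcal N(0,\mathbf W)$ with $\mathbf W=\int_0^\tau e^{\widetilde{\mathbf A}s}\widetilde{\mathbf W}e^{\widetilde{\mathbf A}^Ts}ds$. The channel $\mathbf H(n)\in\mathbb C^{N_r\times N_t}$ and the noise $\mathbf z(n)$ have i.i.d. $\mathcal{CN}(0,1)$ entries. The three random sequences are i.i.d. and mutually independent. The sensor chooses $\mathbf F(n)\in\mathbb C^{N_t\times L}$ causally, subject to $\|\mathbf F(n)\|_F^2\le\bar F$.

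### B. State Estimator and Controller

The controller runs an augmented Kalman filter with estimate $\hat{\mathbf x}(n)$. Omitting the time index, let

$$
\mathbf E^a=\begin{pmatrix}\mathbf H\mathbf F\\(\mathbf H\mathbf F)^\ddagger\end{pmatrix},\quad
\mathbf z^a=\begin{pmatrix}\mathbf z\\ \mathbf z^\ddagger\end{pmatrix},\quad
\mathbf K^a=\boldsymbol\Sigma(\mathbf E^a)^\dagger\big(\mathbf E^a\boldsymbol\Sigma(\mathbf E^a)^\dagger+\mathbf I\big)^{-1}. \tag{2}
$$

The error $\boldsymbol\Delta=\mathbf x-\hat{\mathbf x}$ and the real symmetric filter covariance $\boldsymbol\Sigma$ evolve as

$$
\begin{aligned}
\boldsymbol\Delta(n)&=\big(\mathbf I-\mathbf K^a(n)\mathbf E^a(n)\big)\big(\mathbf A\boldsymbol\Delta(n-1)+\mathbf w(n-1)\big)-\mathbf K^a(n)\mathbf z^a(n),\\
\boldsymbol\Sigma(n+1)&=\mathbf A\big(\mathbf I-\mathbf K^a(n)\mathbf E^a(n)\big)\boldsymbol\Sigma(n)\mathbf A^T+\mathbf W,
\end{aligned} \tag{3}
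$$

starting from $\boldsymbol\Delta(0)=\mathbf 0$ and $\boldsymbol\Sigma(1)=\mathbf W$. The control is $\mathbf u(n)=\boldsymbol\Psi\hat{\mathbf x}(n)$, where $\boldsymbol\Psi$ is the stabilizing linear quadratic gain, so that $\mathbf A+\mathbf B\boldsymbol\Psi$ has spectral radius below one. A precoding policy is *admissible* if $\mathbb E\|\mathbf x(n)\|^2$ stays bounded.

## III. MIMO AF Precoding Problem Formulation

The MDP has state $\boldsymbol\chi(n)=(\boldsymbol\Delta(n-1),\boldsymbol\Sigma(n),\mathbf H(n))$. For a positive definite weight $\mathbf S$ and a power price $\lambda>0$, the average cost of a policy is

$$
\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E\,c(n),\qquad
c(n)=\boldsymbol\Delta^T(n)\mathbf S\boldsymbol\Delta(n)+\lambda\|\mathbf F(n)\|_F^2 .
$$

Let $\theta^*$ be its infimum over admissible policies. In [1, eq. (13)], the Bellman equation is replaced by a partial differential equation (PDE) for a constant $\theta$ and a priority function $V(\boldsymbol\Delta,\boldsymbol\Sigma)$:

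$$
\theta=\mathbb E_{\mathbf H}\Big[\min_{\|\mathbf F\|_F^2\le\bar F}G(\boldsymbol\chi,\mathbf F)\Big], \tag{4}
$$

$$
G(\boldsymbol\chi,\mathbf F)=\boldsymbol\Delta^T\mathbf S\boldsymbol\Delta+J(\mathbf F)+\nabla_{\boldsymbol\Delta}^TV\,\widetilde{\mathbf A}\boldsymbol\Delta+\tfrac12\mathrm{Tr}\big(\nabla^2_{\boldsymbol\Delta}V\,\widetilde{\mathbf W}\big)+\mathrm{Tr}\Big(\frac{\partial V}{\partial\boldsymbol\Sigma}\widetilde{\mathbf W}\Big).
$$

Only $J$ depends on the precoder. It is given by (5) below, with

$$
\mathbf a=\boldsymbol\Delta/\tau,\qquad \mathbf b=\boldsymbol\Sigma\nabla_{\boldsymbol\Delta}V .
$$

**Problem 1** *(Per-State Precoding Problem):* Given $\lambda,\bar F>0$, $\mathbf a,\mathbf b\in\mathbb R^L$ and $\mathbf H\in\mathbb C^{N_r\times N_t}$, minimize

$$
J(\mathbf F)=\lambda\|\mathbf F\|_F^2-2\,\mathrm{Re}\big\{\mathbf b^T\mathbf F^\dagger\mathbf H^\dagger\mathbf H\mathbf F\mathbf a\big\} \tag{5}
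$$

over all $\mathbf F\in\mathbb C^{N_t\times L}$ with $\|\mathbf F\|_F^2\le\bar F$.

## IV. Closed-Form MIMO AF Precoding

In this section, we first solve Problem 1. We then examine what its solution does and does not imply for the closed loop.

### A. Structure of the Precoding Solution

Let $\sigma^*$ be the largest squared singular value of $\mathbf H$, and let $\mathbf v_1$ be a unit vector with $\|\mathbf H\mathbf v_1\|^2=\sigma^*$. As in [1], put $\boldsymbol\Xi=\mathbf a\mathbf b^T$ and $\nu^*=\mu_{max}(\boldsymbol\Xi+\boldsymbol\Xi^T)$. Let $\mathbf q_1$ be a real unit eigenvector for $\nu^*$.

**Theorem 1** *(Event-Driven Structure):* For arbitrary data in Problem 1, the following hold.

- **Dormant Mode:** When $\lambda>\sigma^*\nu^*$, the only minimizer is $\mathbf F^*=\mathbf 0$.
- **Active Mode:** When $\lambda<\sigma^*\nu^*$, the matrix $\mathbf F^*=\sqrt{\bar F}\,\mathbf v_1\mathbf q_1^T$ is a minimizer, and it is unique up to the choice of $\mathbf v_1$.

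When $\lambda=\sigma^*\nu^*$, both matrices are minimizers. The minimum always equals $-\bar F[\sigma^*\nu^*-\lambda]^+$. Furthermore,

$$
[\nu^*]^+=\mathbf a^T\mathbf b+\|\mathbf a\|\|\mathbf b\|,\qquad\text{and}\qquad
\mathbf q_1\ \propto\ \frac{\mathbf a}{\|\mathbf a\|}+\frac{\mathbf b}{\|\mathbf b\|}\quad\text{if }\nu^*>0. \tag{6}
$$

*Proof:* See Appendix A. ∎

Theorem 1 contains [1, Theorem 3] in full. There the active precoder is written as $\sqrt{\bar F}\,\mathbf U\boldsymbol\Upsilon$. The matrix $\mathbf U$ is a unitary eigenvector matrix of $\mathbf H^\dagger\mathbf H$ with first column $\mathbf v_1$ (see [1, Appendix E]). The matrix $\boldsymbol\Upsilon$ has first row $\mathbf q_1^T$ and is zero elsewhere. Hence $\mathbf U\boldsymbol\Upsilon=\mathbf v_1\mathbf q_1^T$.

Geometrically, (6) says that the sensor sends the component of the plant state along the bisector of $\boldsymbol\Delta$ and $\boldsymbol\Sigma\nabla_{\boldsymbol\Delta}V$.

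### B. Performance Analysis

For a given $V$, let $\widetilde\Omega^*$ be the policy that applies Theorem 1 in every slot and is silent at ties. Let $\widetilde\theta^*$ be its average cost. For a $\mathcal C^2$ solution of (4) with quadratic growth in $\boldsymbol\Delta$, three further claims are made in [1]:

- $\widetilde\theta^*-\theta^*=\mathcal O(\tau)$ if $\widetilde\Omega^*$ is admissible [1, Theorem 2].
- The mean square error (MSE) under $\widetilde\Omega^*$ is bounded [1, Theorem 4].
- The MSE is $\mathcal O(1/\bar F)$ [1, Corollary 2].

However, these hypotheses do not single out a good solution of (4), and the first two claims fail for some solutions.

**Proposition 1** *(Solutions That Never Transmit):* Let $L=N_t=N_r=1$ and $\widetilde B=\widetilde W=S=1$. Fix $\lambda,\bar F>0$.

- (a) For $\widetilde A=-1/2$, the pair $\theta=1$, $V=(e^\Sigma-1)(1-\Delta^2)$ solves (4) for every $\tau$. Under every policy $\Sigma(n)\in[0,1]$, and on this range $|V|\le2(1+\Delta^2)$. The policy $\widetilde\Omega^*$ is admissible, yet $\widetilde\theta^*-\theta^*\to1$ as $\tau\to0$.
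- (b) For $\widetilde A=1/2$, the pair $\theta=-1$, $V=-\Delta^2$ solves (4) on $\Sigma\ge0$. Under $\widetilde\Omega^*$, we have $\mathbb E\Delta(n)^2=e^{n\tau}-1\to\infty$.

*Proof:* See Appendix B. ∎

These examples do not rule out good performance for a suitably selected solution, or for the piecewise approximation simulated in [1]. The third claim meets an obstruction that does not depend on $V$, because a precoder with one real combining vector corrects only one direction per slot.

**Corollary 1** *(MSE Floor):* For every differentiable $V$, every $\bar F>0$ and every $n\ge1$, the policy $\widetilde\Omega^*$ satisfies

$$
\mathbb E\|\boldsymbol\Delta(n)\|^2\ge\mathrm{Tr}(\mathbf W)-\mu_{max}(\mathbf W).
$$

In particular, if $L\ge2$, $\mathbf W$ is positive definite and $\tau$ is fixed, the MSE does not vanish as $\bar F\to\infty$.

*Proof:* See Appendix C. ∎

A gap bound does hold if the discretization error is controlled along trajectories. Put $V_n=V(\boldsymbol\Delta(n-1),\boldsymbol\Sigma(n))$ and define this error by

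$$
r(n)=c(n)+\frac{V_{n+1}-V_n}{\tau}-G(\boldsymbol\chi(n),\mathbf F(n)). \tag{7}
$$

**Proposition 2** *(Conditional Performance Gap):* Let $(\theta,V)$ solve (4), and let $\widetilde\Omega^*$ be admissible. Suppose that, under every admissible policy, $c(n)$, $V_n$ and $r(n)$ are integrable, $\mathbb EV_N/N\to0$, and

$$
\limsup_{N\to\infty}\Big|\frac1N\sum_{n=1}^N\mathbb E\,r(n)\Big|\le\varepsilon .
$$

Then $0\le\widetilde\theta^*-\theta^*\le2\varepsilon$.

*Proof:* See Appendix D. ∎

This is the standard Bellman residual argument, in the spirit of [7]. It yields an $\mathcal O(\tau)$ gap whenever its hypotheses hold with $\varepsilon=\mathcal O(\tau)$. We do not claim that they hold in general. The corresponding estimate in [1, Appendix C] relies on $\boldsymbol\Sigma=\mathcal O(\tau)$, whereas $\Sigma(n)\to1$ under $\widetilde\Omega^*$ in Proposition 1(a).

## V. Summary

We have given a short proof of the structural theorem of [1]. After the two state-dependent vectors are scaled to equal length, a difference of squares yields the threshold, the beam direction and the combining weights together. The result holds for any differentiable priority function. Closed-loop guarantees for the resulting policy need hypotheses beyond the PDE and quadratic growth.

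## Appendix A: Proof of Theorem 1

Nothing in the statement changes when $(\mathbf a,\mathbf b)$ is replaced by $(t\mathbf a,\mathbf b/t)$ with $t>0$, or by $(\mathbf 0,\mathbf 0)$ if either vector is zero. We may therefore assume $\|\mathbf a\|=\|\mathbf b\|$. Then

$$
\mathbf p=\frac{\mathbf a+\mathbf b}{\sqrt2}\qquad\text{and}\qquad\mathbf m=\frac{\mathbf a-\mathbf b}{\sqrt2}
$$

are orthogonal. Expanding the squares gives

$$
\boldsymbol\Xi+\boldsymbol\Xi^T=\mathbf p\mathbf p^T-\mathbf m\mathbf m^T,\qquad
J(\mathbf F)=\lambda\|\mathbf F\|_F^2-\|\mathbf H\mathbf F\mathbf p\|^2+\|\mathbf H\mathbf F\mathbf m\|^2. \tag{8}
$$

The matrix in (8) maps $\mathbf p$ to $\|\mathbf p\|^2\mathbf p$ and is negative semidefinite on $\mathbf p^\perp$. Hence $[\nu^*]^+=\|\mathbf p\|^2$, and $\mathbf q_1=\pm\mathbf p/\|\mathbf p\|$ if $\nu^*>0$. This is (6).

By the definition of $\sigma^*$ and the Cauchy–Schwarz inequality on each row of $\mathbf F$,

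$$
\|\mathbf H\mathbf F\mathbf p\|^2\le\sigma^*\|\mathbf F\mathbf p\|^2\le\sigma^*\|\mathbf p\|^2\|\mathbf F\|_F^2. \tag{9}
$$

Dropping the last term of (8), we obtain

$$
J(\mathbf F)\ge\big(\lambda-\sigma^*[\nu^*]^+\big)\|\mathbf F\|_F^2. \tag{10}
$$

If $\lambda>\sigma^*\nu^*$, the coefficient in (10) is positive, since $\lambda>0$. As $J(\mathbf 0)=0$, the zero matrix is the only minimizer.

If $\lambda\le\sigma^*\nu^*$, then $\sigma^*,\nu^*>0$, and (10) gives $J(\mathbf F)\ge(\lambda-\sigma^*\nu^*)\bar F$ for every feasible $\mathbf F$. The matrix $\sqrt{\bar F}\,\mathbf v_1\mathbf q_1^T$ attains this bound, because it has full gain, annihilates $\mathbf m$, and gives equality throughout (9). At a tie the bound is zero, so $\mathbf 0$ attains it too.

For uniqueness when $\lambda<\sigma^*\nu^*$, note that any minimizer must have full gain and give equality throughout (9). The second equality forces every row to be a multiple of $\mathbf q_1^T$, so $\mathbf F=\sqrt{\bar F}\,\mathbf v\mathbf q_1^T$ with $\|\mathbf v\|=1$. The first then says that $\|\mathbf H\mathbf v\|^2=\sigma^*$. ∎

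## Appendix B: Proof of Proposition 1

*A. Verification of the PDE*

In both cases $\nu^*=2\Sigma\Delta\,\partial_\Delta V/\tau\le0$ for $\Sigma\ge0$. By Theorem 1, $\min J=0$ and $\widetilde\Omega^*$ never transmits. The right side of (4) reduces to

$$
\Delta^2+\widetilde A\Delta\,\partial_\Delta V+\tfrac12\partial_\Delta^2V+\partial_\Sigma V .
$$

In (a) this equals $\Delta^2+(e^\Sigma-1)\Delta^2-(e^\Sigma-1)+e^\Sigma(1-\Delta^2)=1$. In (b) it equals $\Delta^2-\Delta^2-1=-1$.

*B. Performance of the Silent Policy*

Without transmissions, $\Delta(n)=A\Delta(n-1)+w(n-1)$. In (b), $A^2=e^\tau$ and $W=e^\tau-1$, so $\mathbb E\Delta(n)^2=e^{n\tau}-1$. This proves (b).

In (a), $A^2=e^{-\tau}$ and $W=1-e^{-\tau}$, so $\mathbb E\Delta(n)^2=\Sigma(n)=1-e^{-n\tau}$ and $\widetilde\theta^*=1$. Moreover,

$$
x(n+1)=(A+B\Psi)x(n)-B\Psi\Delta(n)+w(n),\qquad |A+B\Psi|<1 .
$$

By the triangle inequality in $L^2$, every policy with bounded $\mathbb E\Delta(n)^2$ is admissible. This includes $\widetilde\Omega^*$.

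*C. The Optimal Cost in (a)*

Put $g(n)=2|H(n)F(n)|^2$. By (2), $\mathbf K^a=\Sigma(\mathbf E^a)^\dagger/(1+g\Sigma)$, so (3) becomes

$$
\Delta(n)=\frac{A\Delta(n-1)+w(n-1)-\Sigma(n)\xi(n)}{1+g(n)\Sigma(n)},\qquad
\Sigma(n+1)=\frac{e^{-\tau}\Sigma(n)}{1+g(n)\Sigma(n)}+1-e^{-\tau}, \tag{11}
$$

where $\xi=(\mathbf E^a)^\dagger\mathbf z^a$. By induction, $\Sigma(n)\in[0,1]$ under every policy.

Now use a constant precoder $F(n)=f$ with $0<f^2\le\bar F$. Given the channel sequence, $\Sigma(n)$ is deterministic, and the $\xi(n)$ are independent and centered with variances $g(n)$. By induction in (11), $\Delta(n)$ is conditionally centered with variance $\Sigma(n)/(1+g(n)\Sigma(n))$. Hence $\mathbb E\Delta(n)^2\le\mathbb E\Sigma(n)\le1$, and the policy is admissible.

Since $\Sigma(n)\le1$ and $1-e^{-\tau}\le\tau$, (11) also gives

$$
\Sigma(n+1)\le\Sigma(n)-\frac{g(n)}{1+g(n)}\Sigma(n)^2+\tau .
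$$

Here $g(n)$ is independent of $\Sigma(n)$, and $\kappa=\mathbb E[g(n)/(1+g(n))]>0$ depends only on $f$. Taking expectations, summing, and using $\Sigma(1)\le\tau$, we get $\kappa\sum_{n=1}^N\mathbb E\Sigma(n)^2\le(N+1)\tau$. By Jensen's inequality,

$$
0\le\theta^*\le\sqrt{\tau/\kappa}+\lambda f^2 .
$$

Letting $\tau\to0$ and then $f\to0$ shows that $\theta^*\to0$. Therefore $\widetilde\theta^*-\theta^*\to1$. ∎

## Appendix C: Proof of Corollary 1

By Theorem 1, $\mathbf F(n)=\mathbf f\mathbf q^T$, where $\mathbf f\in\mathbb C^{N_t}$ (possibly zero) and $\mathbf q\in\mathbb R^L$ are functions of $\boldsymbol\chi(n)$. Since $\mathbf q$ is real, every column of $(\mathbf E^a(n))^\dagger$ is a multiple of $\mathbf q$. By (2), every column of $\mathbf K^a(n)$ is then a multiple of $\boldsymbol\Sigma(n)\mathbf q$.

Let $\mathbf P$ be the orthogonal projector onto $(\boldsymbol\Sigma(n)\mathbf q)^\perp$. Then $\mathbf P\mathbf K^a(n)=\mathbf 0$, and (3) gives

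$$
\mathbf P\boldsymbol\Delta(n)=\mathbf P\mathbf A\boldsymbol\Delta(n-1)+\mathbf P\mathbf w(n-1).
$$

The noise $\mathbf w(n-1)$ is centered and independent of $\boldsymbol\chi(n)$, and $\mathbf I-\mathbf P$ is a projector of rank at most one. Hence

$$
\mathbb E\big[\|\boldsymbol\Delta(n)\|^2\,\big|\,\boldsymbol\chi(n)\big]\ge\mathrm{Tr}(\mathbf P\mathbf W)\ge\mathrm{Tr}(\mathbf W)-\mu_{max}(\mathbf W).
$$

Taking expectations completes the proof. ∎

## Appendix D: Proof of Proposition 2

Averaging (7) and telescoping gives

$$
\frac1N\sum_{n=1}^N\mathbb E\,c(n)=\frac1N\sum_{n=1}^N\mathbb E\,G(\boldsymbol\chi(n),\mathbf F(n))+\frac1N\sum_{n=1}^N\mathbb E\,r(n)-\frac{\mathbb EV_{N+1}-V_1}{N\tau}.
$$

The channel $\mathbf H(n)$ is independent of $(\boldsymbol\Delta(n-1),\boldsymbol\Sigma(n))$. By (4), $\mathbb E\,G(\boldsymbol\chi(n),\mathbf F(n))\ge\theta$ under every admissible policy, with equality under $\widetilde\Omega^*$. Letting $N\to\infty$ gives $\theta-\varepsilon\le\theta^*\le\widetilde\theta^*\le\theta+\varepsilon$. ∎
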